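# Parallel Symmetric Subspace Decomposition Without Signature Data and With Tight Communication Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a network of processors can find the largest subspace, in the span of $N_d$ dictionary functions, that is Koopman invariant on their pooled data. The Parallel Symmetric Subspace Decomposition of Haseli and Cortés requires a full-rank set of snapshots common to all processors and exchanges matrices with $N_d$ rows at every iteration. We give an algorithm that needs no common snapshots, assuming exact arithmetic and local dictionary matrices of full column rank. Let $r$ be the largest dimension of a locally invariant subspace and $\mu$ the largest geometric multiplicity of an eigenvalue on such a subspace. With one shared random number, on any fixed strongly connected digraph of diameter $d$, the algorithm is almost surely exact after $d+1$ rounds, or $d$ rounds if $\mu$ is known. Each processor broadcasts $O(\mu r)$ scalars over the whole execution. A deterministic version takes $d$ rounds and $O(N_d r)$ scalars. Among algorithms with piecewise semialgebraic steps, both communication bounds are worst-case optimal up to constants on directed rings. For $\mu\ge2$, the first is optimal on every strongly connected digraph. We also bound the convergence time over uniformly connected time-varying networks.

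## I. Introduction

The Koopman operator turns a nonlinear dynamics into a linear one acting on functions of the state. On a finite-dimensional invariant subspace it reduces to a matrix, whose powers predict the evolution without truncation error. When such subspaces are learned from snapshots stored on many processors, each processor only sees which functions evolve linearly on its own data. Two processors may find the same subspace and still disagree about the dynamics on it. This paper studies how much they must communicate to resolve all such disagreements.

*Literature Review:* Extended Dynamic Mode Decomposition [3] fits a linear model on the span of a dictionary, whether or not the span is invariant. The Symmetric Subspace Decomposition (SSD) of Haseli and Cortés [1] extracts the largest subspace that is invariant on the data. Later pruning methods [4], [5] treat approximate invariance in a centralized setting. The distributed methods in [6], [7] fit Koopman models but do not compute the maximal invariant subspace.

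The closest work is the parallel algorithm P-SSD [2]. Its main result [2, Theorem 5.3] gives agreement on the SSD subspace after $d+1$ iterations on a strongly connected digraph of diameter $d$. The first iteration is local, so this amounts to $d$ rounds of communication. The result requires all agents to hold common *signature* snapshots whose dictionary matrices have full column rank. P-SSD can fail without them, and [2] leaves open to what extent local data can replace them.

At quadratic cost, the signature is easy to remove by standard means (cf. [8], [9]). Each agent forwards only those rows of the lifted data that enlarge the span of the rows it has seen. This takes at most $2N_d$ rows of length $2N_d$. Random projections can remove the ambient dimension from problems about subspaces. For instance, Sherstov and Storozhenko [10] show that testing whether two $r$-dimensional subspaces over a finite field meet nontrivially costs $\Theta(r^2)$ field elements. We use the dynamics on the subspaces to go below both quadratic costs.

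Several of our tools are classical. We describe linear systems by their trajectories [11], whose intersections represent common dynamics [12]. The link between geometric multiplicity and the number of outputs needed for observability comes from the Hautus test [13]. Our sketching matrix and the determinant argument behind it are due to Gabizon and Raz [14, Lemma 6.1]. Our messages rely on the selection procedure behind Luenberger's canonical forms [15]. The lower bounds use dimension counting, in the tradition of [16], [17], and the rectangle property of protocols [18].

*Statement of Contributions:* We introduce the Sketched Parallel SSD (SP-SSD) algorithm. It assumes that each agent's dictionary matrices have full column rank, which the signature assumption implies, and it allows disjoint data sets. Each agent announces the trajectories of a few scalar outputs of its local linear model. We show that $O(\mu)$ outputs suffice and that each dimension pruned later costs only $O(\mu)$ further scalars. Here $1\le\mu\le r\le N_d$ are defined in (2) below, and $\mu=1$ when the local eigenvalues are simple. For fixed strongly connected digraphs, our main result (Theorem 5.2) compares as follows.

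| Method | Signature | Rounds | Total scalars per agent |
|---|---|---|---|
| P-SSD [2] | yes | $d$ | $O(dN_dr)$ |
| Row forwarding | no | $d$ | $O(N_d^2)$ |
| SP-SSD, deterministic | no | $d$ | $O(N_dr)$ |
| SP-SSD, randomized, $\mu$ known | no | $d$ | $O(\mu r)$ |
| SP-SSD, randomized, $\mu$ unknown | no | $d+1$ | $O(\mu r)$ |

We then prove worst-case lower bounds for algorithms with piecewise semialgebraic steps. Across every cut of the network, and with any number of rounds, almost surely correct algorithms must move $\Omega(\mu r)$ scalars and deterministic ones must move $N_dr$ scalars. On a directed ring, the extra round in the last line of the table cannot be avoided at that communication cost. Finally, we give explicit convergence times for uniformly connected time-varying networks, where [2, Theorem 6.1] gives finite-time convergence with signature data. Like the theorems of [2], our results concern exact arithmetic. We make no claim about noise or round-off.

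## II. Preliminaries

This section fixes our terminology for Koopman operators, digraphs, and linear behaviors.

*Koopman Operator:* The Koopman operator of a system $x^+=T(x)$ maps a function $f$ to $f\circ T$. A space of functions is *Koopman invariant* if the operator maps it into itself.

*Graph Theory:* Agents $1,\dots,M$, with $M\ge2$, communicate in synchronous rounds. Round $k\ge1$ uses a digraph $G_k$, in which an edge $(j,i)$ means that $i$ hears the broadcast of $j$ and can tell it apart from other broadcasts. The set of in-neighbors of $i$ is $\mathcal N^k_{\rm in}(i)$, and we drop $k$ when the digraph is fixed.

For $s\le k$, we write $(j,s)\rightsquigarrow(i,k)$ if there are agents $j=j_s,j_{s+1},\dots,j_k=i$ such that, for each $s<t\le k$, either $j_{t-1}=j_t$ or $(j_{t-1},j_t)$ is an edge of $G_t$. On a fixed digraph this means $\operatorname{dist}(j,i)\le k-s$. The diameter is $d=\max_{i,j}\operatorname{dist}(j,i)$.

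*Linear Behaviors:* Let $\sigma$ be the shift $(\sigma w)(t)=w(t+1)$ on sequences $w:\mathbb N_0\to\mathbb R^p$. In this paper, a *behavior* is a finite-dimensional $\sigma$-invariant space $\mathcal B$ of such sequences. Vectors *generate* an invariant subspace if it is the smallest invariant subspace containing them.

For $\lambda\in\mathbb C$, let $m_\lambda(\mathcal B)$ be the dimension of the kernel of $\sigma-\lambda$ on the complexification of $\mathcal B$. The elements of this kernel have the form $t\mapsto\lambda^tv$. We have
$$m_\lambda(\mathcal B+\mathcal B')\le m_\lambda(\mathcal B)+m_\lambda(\mathcal B').\tag{1}$$
Indeed, $m_\lambda$ is also the dimension of the cokernel of $\sigma-\lambda$. The addition map $\mathcal B\oplus\mathcal B'\to\mathcal B+\mathcal B'$ is onto and commutes with $\sigma$, so it induces a surjection of cokernels.

## III. Problem Setup

All agents know a real dictionary $D(x)=[d_1(x),\dots,d_{N_d}(x)]$. Agent $i$ holds $N_i$ snapshots $(x,T(x))$, stored as corresponding rows of $X_i$ and $Y_i$. Evaluating the dictionary row by row gives
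$$A_i=D(X_i)\in\mathbb R^{N_i\times N_d},\qquad B_i=D(Y_i)\in\mathbb R^{N_i\times N_d}.$$
The following assumption is in force throughout.

**Assumption 3.1** *(Local Full Column Rank):* For every agent $i$, both $A_i$ and $B_i$ have rank $N_d$. □

For a nonempty set $S$ of agents, let $A_S$ and $B_S$ stack the matrices of its members. The *SSD subspace* $\mathcal V_S$ is the largest subspace of $\mathbb R^{N_d}$ with $A_S\mathcal V_S=B_S\mathcal V_S$ (see the Appendix). There is a unique linear map $K_S:\mathcal V_S\to\mathcal V_S$ with $B_Sv=A_SK_Sv$. It describes how the functions $D(\cdot)v$, $v\in\mathcal V_S$, evolve on the data. We use the subscript $i$ for $S=\{i\}$ and the subscript $*$ for the set of all agents. Sampling conditions under which $\mathcal V_*$ yields the maximal Koopman-invariant subspace in the span of $D$ are given in [1].

Let $\mu_i$ be the largest geometric multiplicity of a complex eigenvalue of $K_i$, with $\mu_i=1$ if $\mathcal V_i=\{0\}$. Set
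$$\mu=\max_i\mu_i,\qquad r=\max\{1,\dim\mathcal V_1,\dots,\dim\mathcal V_M\}.\tag{2}$$

*Problem Statement:* Every agent must compute $\mathcal V_*$ and $K_*$, using as few rounds and as little communication as possible. As in [2], the unit of communication is a real scalar. A broadcast scalar is counted once.

## IV. Sketched Parallel Symmetric Subspace Decomposition

In general $\mathcal V_*\neq\bigcap_i\mathcal V_i$, because the maps $K_i$ may differ. The problem does become an intersection once vectors are replaced by trajectories. Define
$$\mathcal B_S=\{w:\mathbb N_0\to\mathbb R^{N_d}\mid A_Sw(t+1)=B_Sw(t)\text{ for all }t\}.$$

**Lemma 4.1** *(SSD Subspaces as Behaviors):* For every nonempty $S$,
$$\mathcal B_S=\bigcap_{i\in S}\mathcal B_i=\{t\mapsto K_S^tv\mid v\in\mathcal V_S\}.$$

*Proof:* The first equality holds by definition, and each sequence $K_S^tv$ belongs to $\mathcal B_S$. Let $\mathcal U=\{w(0)\mid w\in\mathcal B_S\}$. By shift invariance, all values of sequences in $\mathcal B_S$ lie in $\mathcal U$. Hence $B_S\mathcal U\subseteq A_S\mathcal U$. Both matrices are injective, so equality holds and $\mathcal U\subseteq\mathcal V_S$. The defining equation now gives $w(t+1)=K_Sw(t)$ for every $w\in\mathcal B_S$. ∎

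Thus it suffices to compute $\mathcal B_*$. The lemma also gives $\dim\mathcal B_i\le r$ and $m_\lambda(\mathcal B_i)\le\mu_i$.

The algorithm has two parameters common to all agents: a number $\theta\in\mathbb R$ and a guess $\mu_0\in\{1,\dots,N_d\}$ for $\mu$. The guess may be wrong. Put $\bar\mu=\max\{\mu,\mu_0\}$. The *sketch of width $p$* is the matrix
$$H_p=\big[\theta^{ab}\big]_{1\le a\le p,\ 0\le b<N_d}\in\mathbb R^{p\times N_d}.$$
It acts on sequences term by term and commutes with $\sigma$. For $q\le p$, the first $q$ rows of $H_p$ form $H_q$.

> *Informal description of SP-SSD:* Each agent keeps a width and a space of candidate trajectories. In every round it announces the sketch of its candidates, discards the candidates whose sketch some in-neighbor did not announce, and adopts the largest width it has heard. While its width stays the same, it transmits only changes.

**Algorithm 1** (SP-SSD, executed by agent $i$)

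1. Set $\mathcal W_0^i=\mathcal B_i$. Let $p_0^i$ be the least power of two that is at least $2\max\{\mu_i,\mu_0\}$.
2. In round $k=1,2,\dots$:
   - (i) Let $\mathcal Z_{k-1}^i=H_{p_{k-1}^i}\mathcal W_{k-1}^i$. If $k=1$ or $p^i_{k-1}\ne p^i_{k-2}$, broadcast $p^i_{k-1}$ and a *full description* of $\mathcal Z^i_{k-1}$. Otherwise, if $\mathcal Z^i_{k-1}\neq\mathcal Z^i_{k-2}$, broadcast $p^i_{k-1}$ and an *update*. Otherwise, stay silent.
   - (ii) Set $\mathcal W_k^i=\{w\in\mathcal W_{k-1}^i\mid H_{p_{k-1}^j}w\in\mathcal Z_{k-1}^j\text{ for all }j\in\mathcal N_{\rm in}^k(i)\}$.
   - (iii) Set $p_k^i=\max\{p_{k-1}^j\mid j\in\{i\}\cup\mathcal N^k_{\rm in}(i)\}$.

Section IV-B defines the two kinds of messages and shows that they convey $\mathcal Z^i_{k-1}$ exactly. On time-varying digraphs, agents send a full description in every round.

As in [2], the algorithm has *terminated* at round $k$ if no agent changes its state $(p^i,\mathcal W^i)$ in that round. On a fixed digraph every round applies the same map to the states, so nothing changes afterwards.

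### A. Separation of Behaviors by Sketches

A sketch can have far fewer rows than the dimension of the behaviors it must distinguish.

**Lemma 4.2** *(Narrow Sketches Preserve Membership):* There is a set $\Theta\subset\mathbb R$, depending only on the data and with at most $2M^2N_d\mu r$ elements, such that the following holds for $\theta\notin\Theta$. If $i\neq j$ and $p\ge\mu_i+\mu_j$, then
$$w\in\mathcal B_i\ \text{ and }\ H_pw\in H_p\mathcal B_j\quad\Longrightarrow\quad w\in\mathcal B_j.\tag{3}$$

*Proof:* Fix $i\neq j$ and an eigenvalue $\lambda$ of $\sigma$ on the complexification of $\mathcal B_i+\mathcal B_j$. Write its eigenspace as $\{t\mapsto\lambda^tv\mid v\in E_\lambda\}$, and let $m=\dim E_\lambda$. By (1), $m\le\mu_i+\mu_j$.

Identify $v\in\mathbb C^{N_d}$ with the polynomial $f_v(z)=\sum_{b=0}^{N_d-1}v_bz^b$, so that $(H_pv)_a=f_v(\theta^a)$. Choose a basis $f_1,\dots,f_m$ of $E_\lambda$ with degrees $e_1<\dots<e_m$, and put
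$$\Delta_\lambda(z)=\det\big[f_c(z^a)\big]_{a,c=1}^m.$$
The term of the determinant indexed by a permutation $\pi$ has degree $\sum_a a\,e_{\pi(a)}$. By the strict rearrangement inequality, only the identity maximizes this sum. Hence $\Delta_\lambda$ is a nonzero polynomial of degree at most $N_dm^2$.

The dimensions $m$ are at most $2\mu$ and add up, over $\lambda$, to at most $2r$. The polynomials of one pair $\{i,j\}$ therefore have at most $4N_d\mu r$ roots in total. Let $\Theta$ collect the real roots over all pairs.

Let $\theta\notin\Theta$ and $p\ge\mu_i+\mu_j$. The kernel of $H_p$ on $\mathcal B_i+\mathcal B_j$ is a behavior. If it were nonzero, its complexification would contain an eigenvector $t\mapsto\lambda^tv$ of $\sigma$. Then $0\neq v\in E_\lambda$ and $H_pv=0$, which contradicts $\Delta_\lambda(\theta)\ne0$ because $p\ge\dim E_\lambda$. So $H_p$ is injective on $\mathcal B_i+\mathcal B_j$, and (3) follows. ∎

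### B. Encoding of the Messages

Both kinds of messages come from one selection procedure.

**Lemma 4.3** *(Describing an Invariant Subspace):* Let $F$ be a linear operator on a finite-dimensional space $\mathcal U$ generated by $g_1,\dots,g_p$. Let $\mathcal Q\subseteq\mathcal U$ be an invariant subspace of codimension $\delta$. For $a=1,\dots,p$ in turn, select $g_a,Fg_a,\dots$ for as long as the selected vectors remain linearly independent modulo $\mathcal Q$. Let $\nu_a\ge0$ be the number selected at stage $a$, and define the coefficients $\alpha_{abl}$ by
$$g_a':=F^{\nu_a}g_a-\sum_{b\le a}\ \sum_{0\le l<\nu_b}\alpha_{abl}F^lg_b\in\mathcal Q.\tag{4}$$
Then $\sum_a\nu_a=\delta$, and $g_1',\dots,g_p'$ generate $\mathcal Q$. In particular, the list $(\nu,\alpha)$ has at most $p(\delta+1)$ entries.

*Proof:* The coefficients exist and are unique by the stopping rule. Let $\mathcal L$ be the span of the selected vectors. Then $\dim\mathcal L=\sum_a\nu_a$ and $\mathcal L\cap\mathcal Q=\{0\}$. Let $\mathcal Q'\subseteq\mathcal Q$ be generated by the $g'_a$. By (4), $\mathcal L+\mathcal Q'$ contains $F^lg_a$ for all $0\le l\le\nu_a$. It is therefore invariant and contains every $g_a$, so it equals $\mathcal U$. Hence $\mathcal U=\mathcal L\oplus\mathcal Q'=\mathcal L\oplus\mathcal Q$, which gives $\mathcal Q'=\mathcal Q$ and $\dim\mathcal L=\delta$. ∎

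**Proposition 4.4** *(Full Descriptions and Updates):* Let $\mathcal Z$ be an $s$-dimensional behavior with values in $\mathbb R^p$.

(a) A list of at most $p(s+1)$ scalars, the *full description*, determines $\mathcal Z$ together with $p$ generators of it.

(b) Let $\mathcal Z'\subset\mathcal Z$ be a behavior of codimension $\delta\ge1$. Given $\mathcal Z$ and $p$ generators of it, a list of at most $2p\delta$ scalars, the *update*, determines $\mathcal Z'$ together with $p$ generators of it.

*Proof:* (a) Consider the dual space of $\mathcal Z$ with the operator $\varphi\mapsto\varphi\circ\sigma$. The $p$ functionals $y\mapsto y_a(0)$ generate it, because only the zero sequence is annihilated by all the functionals $y\mapsto y_a(t)$. Apply Lemma 4.3 with $\mathcal Q=\{0\}$ and send $(\nu,\alpha)$. Evaluating (4) at $\sigma^ty$ shows that every $y\in\mathcal Z$ satisfies
$$y_a(t+\nu_a)=\sum_{b\le a}\ \sum_{0\le l<\nu_b}\alpha_{abl}\,y_b(t+l),\qquad 1\le a\le p,\quad t\ge0.\tag{5}$$
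These recurrences determine $y_1,\dots,y_p$ in turn from the $s$ initial values $y_b(l)$, $l<\nu_b$. Their solution space has dimension at most $s$ and contains $\mathcal Z$, so it equals $\mathcal Z$.

If $\nu_a=0$, set $g_a=0$. Otherwise, let $g_a$ be the solution of (5) whose only nonzero initial value is $y_a(\nu_a-1)=1$. Its components $b<a$ vanish identically. For $l<\nu_a$, component $a$ of $\sigma^lg_a$ is first nonzero at time $\nu_a-1-l$. Order the entries of a sequence by component and then by time. The $s$ sequences $\sigma^lg_a$, $l<\nu_a$, have their first nonzero entries in distinct positions. They form a basis of $\mathcal Z$, so $g_1,\dots,g_p$ generate $\mathcal Z$.

(b) Apply Lemma 4.3 with $\mathcal U=\mathcal Z$, $F=\sigma$, and $\mathcal Q=\mathcal Z'$. Send $(\nu,\alpha)$, which has at most $p(\delta+1)\le2p\delta$ entries. The receiver obtains $p$ generators of $\mathcal Z'$ from (4). ∎

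While the width of an agent stays constant, its announced behaviors can only shrink. On a fixed digraph, the agent and its out-neighbors hold the same generators after each message. Part (b) can therefore be applied repeatedly.

### C. Properties of the Agents' Iterates

Let $S_k^i=\{j\mid(j,0)\rightsquigarrow(i,k)\}$ be the set of agents whose data can influence agent $i$ by round $k$.

**Proposition 4.5** *(Iterates Along Directed Paths):* For every $\theta$, every $\mu_0$, and every sequence of digraphs:

(a) $\mathcal W_k^i$ is a behavior, and $\mathcal B_*\subseteq\mathcal B_{S_k^i}\subseteq\mathcal W_k^i\subseteq\mathcal B_i$;

(b) if $(j,s)\rightsquigarrow(i,k)$ and $q=p_s^j$, then $H_q\mathcal W_k^i\subseteq H_q\mathcal B_j$.

*Proof:* (a) Step (ii) preserves shift invariance and only removes sequences. The first inclusion follows from Lemma 4.1. We prove the middle one by induction, the case $k=0$ being clear. For $j\in\{i\}\cup\mathcal N_{\rm in}^k(i)$ we have $S_{k-1}^j\subseteq S_k^i$. So any $w\in\mathcal B_{S^i_k}$ lies in $\mathcal W^j_{k-1}$ for all these $j$, and it survives Step (ii).

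(b) Take a chain $j_s,\dots,j_k$ from $j$ to $i$. By Step (iii), $p_t^{j_t}\ge q$ along the chain. We claim that $H_q\mathcal W_t^{j_t}\subseteq H_q\mathcal W_{t-1}^{j_{t-1}}$ for each $s<t\le k$. This is clear if $j_t=j_{t-1}$. Otherwise, Step (ii) gives the inclusion for the width $p_{t-1}^{j_{t-1}}$, and we keep the first $q$ components. Composing the inclusions and using $\mathcal W_s^j\subseteq\mathcal B_j$ proves (b). ∎

## V. Equivalence of SP-SSD and SSD

When the guess $\mu_0$ is large enough, every iterate can be identified exactly.

**Theorem 5.1** *(Agents Find the SSD Subspace of the Data That Reaches Them):* Let $\mu_0\ge\mu$ and $\theta\notin\Theta$. For every sequence of digraphs, $\mathcal W_k^i=\mathcal B_{S_k^i}$ for all $i$ and $k$.

*Proof:* Let $w\in\mathcal W^i_k\subseteq\mathcal B_i$ and $j\in S^i_k\setminus\{i\}$. Proposition 4.5(b) gives $H_qw\in H_q\mathcal B_j$ with $q=p_0^j\ge2\mu$. By (3), $w\in\mathcal B_j$. The reverse inclusion is Proposition 4.5(a). ∎

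If $\mu_0<\mu$, an agent's initial sketch may be too narrow for a distant receiver. Agreeing on the largest width first would take up to $d$ further rounds. Our main result shows that one further round is enough.

**Theorem 5.2** *(Consensus Without Signature Data and Complexity of SP-SSD):* Let Assumption 3.1 hold, and let the digraph be fixed and strongly connected with diameter $d$. Let $\mu_0\in\{1,\dots,N_d\}$, and let $\theta$ lie outside the finite set $\Theta$ of Lemma 4.2. Then:

(a) $\mathcal W_k^i=\mathcal B_*$ for all $i$ and all $k\ge d+1$, so every agent knows $\mathcal V_*$ and $K_*$. The algorithm terminates by round $d+2$. If $\mu_0\ge\mu$, these bounds improve to $d$ and $d+1$.

(b) Each agent broadcasts fewer than $40\bar\mu r$ scalars over the whole execution.

(c) Up to termination, agent $i$ performs $O\big(N_iN_d^2+d\,|\mathcal N_{\rm in}(i)|\,(\bar\mu+r)r^2\big)$ arithmetic operations.

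For $\mu_0=N_d$ and $\theta=2$, these conclusions hold whether or not $2\in\Theta$.

*Proof:* (a) Let $k\ge d+1$ and $w\in\mathcal W_k^i$. The set $J=\{j\mid w\in\mathcal B_j\}$ contains $i$. Suppose it does not contain every agent. By strong connectivity, there is an edge $(j,h)$ with $j\in J$ and $h\notin J$. After the first round,
$$q:=p_1^h\ge\max\{p_0^j,p_0^h\}\ge\mu_j+\mu_h.$$
Since $(h,1)\rightsquigarrow(i,k)$, Proposition 4.5(b) gives $H_qw\in H_q\mathcal B_h$. As $w\in\mathcal B_j$, we may apply (3) to the pair $j,h$. This yields $w\in\mathcal B_h$, a contradiction. Hence $w\in\mathcal B_*$, and Proposition 4.5(a) gives $\mathcal W_k^i=\mathcal B_*$.

All widths have reached their maximum after round $d$, so no state changes in round $d+2$. If $\mu_0\ge\mu$, the widths are equal from the start, and Theorem 5.1 gives $\mathcal W_k^i=\mathcal B_*$ for $k\ge d$.

(b) Consider the rounds in which an agent announces a given width $p\ge2$. It sends one full description, of at most $p(r+1)\le2pr$ scalars. The codimensions of its updates add up to at most $r$, so the updates cost at most $2pr$ scalars. It sends the width itself at most $r+1\le pr$ times. The total is at most $5pr$. The widths used are distinct powers of two below $4\bar\mu$, so their sum is below $8\bar\mu$.

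(c) In a space of dimension at most $s$, the procedure of Lemma 4.3 examines at most $p+s$ vectors. With incremental Gaussian elimination it costs $O((p+s)s^2)$ operations. Applied to the rows of an output matrix, it computes at this cost the unobservable subspace of a system with $s$ states and $p$ outputs.

For the initialization, form $\hat K=A_i^\dagger B_i$ and $R=B_i-A_i\hat K$. A sequence $w$ lies in $\mathcal B_i$ exactly when $w(t+1)=\hat Kw(t)$ and $Rw(t)=0$ for all $t$. So $\mathcal V_i$ is the unobservable subspace of $(R,\hat K)$. Since $N_i\ge N_d$, a basis matrix $C_i$ of $\mathcal V_i$ and the matrix of $K_i$ cost $O(N_iN_d^2)$ operations. If $\mathcal V_i\ne\{0\}$, then $\mu_i$ is the number of blocks in the Frobenius form of $K_i$, which can be computed in $O(r^3)$ field operations [19]. The products $H_pC_i$, over all widths used, cost $O(\bar\mu N_dr)=O(N_d^3)$.

From then on, the agent works in coordinates with respect to $C_i$. It stores each announced behavior as a system with at most $r$ states and fewer than $4\bar\mu$ outputs, using (5). Encoding or decoding a message costs $O((\bar\mu+r)r^2)$. For each in-neighbor $j$, Step (ii) requires the pairs $(w,y)\in\mathcal W^i_{k-1}\times\mathcal Z^j_{k-1}$ with $H_{p^j_{k-1}}w-y=0$. These form the unobservable subspace of a system with at most $2r$ states and fewer than $4\bar\mu$ outputs, so the same cost bound applies. Summing over in-neighbors and at most $d+2$ rounds proves (c).

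Finally, let $\mu_0=N_d$ and $\theta=2$. Every sketch used is a Vandermonde matrix with distinct nodes and more than $N_d$ rows. It is injective, so (3) holds for all data. ∎

**Remark 5.3** *(Choice of Parameters):* If $\theta$ is drawn from a continuous distribution independently of the data, then $\theta\notin\Theta$ almost surely. A uniform draw from a set of $L$ numbers fails with probability at most $2M^2N_d\mu r/L$. The last three lines of the table in Section I correspond to $\mu_0=N_d$ (with $\theta=2$), $\mu_0=\mu$, and $\mu_0=1$. In all cases, snapshots are processed only during initialization, at cost $O(N_iN_d^2)$. The corresponding bound for P-SSD is $O(dN_iN_d^3)$ [2, Remark 5.4]. □

## VI. Lower Bounds on Communication and Time

One real number can encode many others by interleaving digits, so lower bounds need a regularity condition. Call a map *piecewise semialgebraic* if its graph is a countable union of semialgebraic sets. This class is closed under composition. It contains the maps computed by halting programs that use arithmetic, comparisons, polynomial roots, and rounding.

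**Definition 6.1** *(Admissible Algorithm):* An algorithm is *admissible* if it always halts after finitely many rounds and has the following properties.

- Messages are finite strings of scalars and bits. Only scalars are counted.
- Agents may know the digraph and share a random variable $\omega$ independent of the data. All actions are jointly measurable in $\omega$ and the data.
- For fixed $\omega$, the messages, halting decision, and output of each agent are piecewise semialgebraic functions of its data and the messages it has received.

The algorithm *succeeds* if every agent outputs the orthogonal projector onto $\mathcal V_*$.

SP-SSD, stopped at the round given in Theorem 5.2(a), is admissible. For fixed $N_d$, let $\mathcal I(r,\mu)$ be the set of instances that satisfy Assumption 3.1 and whose parameters in (2) are at most $r$ and $\mu$.

We build instances as follows. Take the state space $\mathbb R^{N_d}$ and the dictionary $D(x)=x^T$. Let $K$ be invertible, let $\mathcal V$ be a $K$-invariant subspace, and let $R$ be the orthogonal projector onto $\mathcal V^\perp$. To *assign $(K,\mathcal V)$ to agent $i$*, give it the snapshots
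$$X_i=\begin{bmatrix}2i\,I\\(2i+1)I\end{bmatrix},\qquad Y_i=\begin{bmatrix}2i\,K\\(2i+1)K+R\end{bmatrix}.\tag{6}$$
Both matrices have full column rank. The equations of $\mathcal B_i$ reduce to $w(t+1)=Kw(t)$ and $Rw(t)=0$, so $\mathcal V_i=\mathcal V$ and $K_i=K|_{\mathcal V}$. The rows of all the $X_i$ are distinct, so a single polynomial map $T$ interpolates the data of all agents. If all agents have the same $K$, we may replace the factor $2i$ in the upper blocks by $1$. Those blocks then form a signature in the sense of [2].

**Theorem 6.2** *(Communication Across a Cut):* Fix a strongly connected digraph, a nonempty proper subset $S$ of agents, and integers $1\le\mu\le r\le N_d$. Consider an admissible algorithm.

(a) If $\mu\ge2$ and it succeeds with positive probability on every instance in $\mathcal I(r,\mu)$, then in some run on this class $S$ sends at least $\mu r/9$ scalars to its complement. This remains true for the subclass of instances with a signature.

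(b) If it succeeds almost surely on every instance in $\mathcal I(r,1)$, then in some run on this class $S$ and its complement exchange at least $r$ scalars.

(c) If it is deterministic and succeeds on all of $\mathcal I(r,1)$, then in some run on this class they exchange at least $N_dr$ scalars.

*Proof:* We regard $S$ and its complement as two parties. The *transcript* lists the messages between them, with their rounds and senders, in a fixed order. We use the facts on semialgebraic sets collected in the Appendix. We also use the rectangle property, which follows by induction on the messages: if the transcripts on inputs $(u,u)$ and $(u',u')$ share a prefix, then the transcript on $(u,u')$ has that prefix too.

(a) Let $q=\lfloor r/\mu\rfloor$, and take $q$ disjoint blocks of $\mu$ coordinates. Let $K$ multiply block $a$ by $a$ and fix the remaining coordinates. Let $\mathcal V$ be the span of the blocks. Within block $a$, take the graph of a matrix $u_a\in\mathbb R^{\lceil\mu/2\rceil\times\lfloor\mu/2\rfloor}$, and let $\mathcal V(u)$ be the sum of these graphs. The map $u\mapsto\mathcal V(u)$ is injective and semialgebraic on $\mathbb R^P$, where
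$$P=\Big\lfloor\frac r\mu\Big\rfloor\Big\lfloor\frac{\mu^2}4\Big\rfloor\ge\frac r{2\mu}\cdot\frac{2\mu^2}9=\frac{\mu r}9.$$
Assign $(K,\mathcal V(u))$ to the agents in $S$ and $(K,\mathcal V)$ to the others, using the version of (6) with a signature. This instance lies in $\mathcal I(r,\mu)$ and has $\mathcal V_*=\mathcal V(u)$.

Suppose $S$ always sends fewer than $P$ scalars, and fix $\omega$. The data outside $S$ does not depend on $u$. The output of an agent outside $S$ is therefore a piecewise semialgebraic function of fewer than $P$ scalars and of discrete information. Its possible values lie in a countable union of semialgebraic sets of dimension less than $P$. Hence the set of $u$ on which the algorithm succeeds has measure zero. By Fubini's theorem, the success probability is zero for almost every $u$, a contradiction.

(b) For $I\subseteq\{1,\dots,r\}$, let $L_I=\{(u,v)\in\mathbb R^{2r}\mid u_a=v_a\text{ for all }a\in I\}$. We first prove the following by induction on $r$.

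*Claim.* Let $U\subseteq\mathbb R^r$ be nonempty and open, and let the outputs $o_I$ be pairwise distinct. Consider a deterministic two-party protocol on $U\times U$ that halts and has piecewise semialgebraic steps. Suppose that, for each $I$, both parties output $o_I$ at almost every point of $L_I\cap(U\times U)$, with respect to Lebesgue measure on $L_I$. Then some run uses at least $r$ scalars.

The case $r=0$ is trivial, so let $r\ge1$. Classify the diagonal inputs $(u,u)$ by their transcript up to the first scalar, including its sender but not its value. If no scalar is sent, use the whole transcript. There are countably many classes, each a countable union of semialgebraic sets. One class therefore contains a nonempty open set $U'$. By the rectangle property, the same prefix occurs on all of $U'\times U'$.

If this prefix were a whole transcript, the output of each party on $U'\times U'$ would depend only on its own input. It would equal both $o_{\{1,\dots,r\}}$ and $o_\emptyset$ almost everywhere, which is impossible. So one party, say the first, sends a scalar $f(u)$.

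After shrinking $U'$ and renumbering coordinates, $f$ is semialgebraic and $C^1$, and either $f$ is constant or $\partial f/\partial u_r$ vanishes nowhere. Let $g(u)=u_r$ in the first case and $g=f$ in the second. After shrinking again, $u\mapsto(u_1,\dots,u_{r-1},g(u))$ is a semialgebraic diffeomorphism of $U'$ onto $U''\times\Gamma$, with $U''\subseteq\mathbb R^{r-1}$ open and $\Gamma$ an open interval.

Fixing $g(u)=\beta$ and $g(v)=\gamma$ gives a protocol on $U''\times U''$. For $I\subseteq\{1,\dots,r-1\}$, membership in $L_I$ places no condition on $(\beta,\gamma)$. By Fubini's theorem, for almost every $(\beta,\gamma)\in\Gamma^2$ the new protocol satisfies the hypothesis of the claim in dimension $r-1$. Its first scalar is constant and can be omitted. By induction, some run uses $r-1$ further scalars. This proves the claim.

Now let $U=\prod_{a=1}^r(a,a+1)$, and let $\mathcal V$ be spanned by the first $r$ coordinate vectors. Assign $(\operatorname{diag}(u,1,\dots,1),\mathcal V)$ to the agents in $S$ and $(\operatorname{diag}(v,1,\dots,1),\mathcal V)$ to the others. The instance lies in $\mathcal I(r,1)$. By Lemma 4.1, $\mathcal V_*$ is spanned by the coordinate vectors with $u_a=v_a$. By Fubini's theorem, there is an $\omega$ for which the algorithm succeeds almost everywhere on each of the finitely many sets $L_I\cap(U\times U)$. The claim applies.

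(c) Let $u=(Z,F)$, where $Z\in\mathbb R^{(N_d-r)\times r}$ and $F\in\mathbb R^{r\times r}$ has distinct nonzero eigenvalues. These $u$ form a nonempty open semialgebraic subset of $\mathbb R^{N_dr}$. Put
$$K(u)=\begin{bmatrix}F&0\\ZF-Z&I\end{bmatrix},\qquad C(u)=\begin{bmatrix}I\\Z\end{bmatrix},$$
and let $\mathcal V(u)$ be the range of $C(u)$. Since $K(u)C(u)=C(u)F$, assigning $(K(u),\mathcal V(u))$ gives the $r$-dimensional behavior $\{t\mapsto C(u)F^t\xi\mid\xi\in\mathbb R^r\}$. This behavior determines $u$.

Give the parameter $u$ to $S$ and $u'$ to its complement. The instance lies in $\mathcal I(r,1)$, and by Lemma 4.1, $\dim\mathcal V_*=r$ exactly when $u=u'$. Suppose that $(u,u)$ and $(u',u')$ had the same transcript for some $u\neq u'$. On $(u,u')$, the agents in $S$ would then output the $r$-dimensional space $\mathcal V(u)$, which is wrong. So the transcript on $(u,u)$ is an injective piecewise semialgebraic function of $u$. One of its countably many pieces has a domain of dimension $N_dr$. Its image has the same dimension, so these transcripts contain at least $N_dr$ scalars. ∎

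Take $S=\{i\}$. For $\mu\ge2$, part (a) shows that the bound of $O(\mu r)$ scalars per agent is optimal on every strongly connected digraph, even when signature data is available. On a directed ring, only two agents transmit across this cut. There, parts (b) and (c) show that $O(r)$ is optimal for almost surely correct algorithms when $\mu=1$, and that $O(N_dr)$ is optimal for deterministic algorithms.

Next we consider the number of rounds.

**Proposition 6.3** *(Necessary Number of Rounds):*

(a) On any strongly connected digraph, an admissible algorithm that succeeds with probability greater than $1/2$ on every instance in $\mathcal I(1,1)$ needs $d$ rounds in the worst case.

(b) On a directed ring, suppose an admissible algorithm always halts within $d$ rounds and succeeds with positive probability on every instance satisfying Assumption 3.1. Then some agent sends at least $N_d-1$ scalars in some run on $\mathcal I(1,1)$.

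*Proof:* (a) Choose $i,j$ with $\operatorname{dist}(j,i)=d$ and a line $\mathcal L$. Assign $(I,\mathcal L)$ to all agents other than $j$, and either $(I,\mathcal L)$ or $(I,\{0\})$ to $j$. The two instances have different answers, but agent $i$ sees the same information during the first $d-1$ rounds.

(b) Write the ring as $1\to2\to\dots\to M\to1$, so that $d=M-1$. For $u\in\mathbb R^{N_d-1}$, let $\mathcal L(u)$ be the line spanned by $(1,u)$. Assign $(I,\mathbb R^{N_d})$ to agent $1$ and $(I,\mathcal L(u))$ to the others. Then $\mathcal V_*=\mathcal L(u)$. By the dimension argument in the proof of Theorem 6.2(a), agent $M$ sends at least $N_d-1$ scalars for some $u$ and $\omega$. Since $\operatorname{dist}(1,M)=d$, its messages in rounds $1,\dots,d$ do not depend on the data of agent $1$. They are unchanged if agent $1$ is also assigned $(I,\mathcal L(u))$, and that instance lies in $\mathcal I(1,1)$. ∎

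Thus, on a ring, no single admissible $d$-round algorithm uses $O(\mu r)$ scalars per agent on all instances. SP-SSD with $\mu_0=1$ does so in $d+1$ rounds.

## VII. Robustness to Packet Drops and Changing Topologies

We treat a lost message as a missing edge of $G_k$. Each agent now sends its width and a full description in every round. By Proposition 4.4(a), this is at most $4\bar\mu(r+1)$ scalars per round.

**Theorem 7.1** *(Convergence Time over Uniformly Connected Digraphs):* Let $\theta\notin\Theta$. Suppose there are integers $\tau\ge0$ and $\ell\ge1$ such that, for each $a\in\mathbb N_0$, the union of the $G_k$ over the window $\tau+a\ell<k\le\tau+(a+1)\ell$ is strongly connected. Then $\mathcal W_k^i=\mathcal B_*$ for all $i$ and all $k\ge\tau+M\ell$. If $\mu_0\ge\mu$, this holds for $k\ge\tau+(M-1)\ell$.

*Proof:* Every window contains an edge leaving any given nonempty proper set of agents. The set reached from an agent therefore grows in each window until it contains everyone. Hence
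$$(h,\tau+a\ell)\rightsquigarrow(i,\tau+(a+M-1)\ell)\quad\text{for all }h,i,a.$$
For $\mu_0\ge\mu$, take $a=0$ and apply Theorem 5.1.

In general, let $k\ge\tau+M\ell$ and $w\in\mathcal W^i_k$, and suppose that $J=\{j\mid w\in\mathcal B_j\}$ is a proper subset of the agents. It contains $i$, so the first window has an edge $(j,h)$ with $j\in J$ and $h\notin J$. Thus $q:=p^h_{\tau+\ell}\ge\mu_j+\mu_h$. Since $(h,\tau+\ell)\rightsquigarrow(i,k)$, Proposition 4.5(b) gives $H_qw\in H_q\mathcal B_h$. By (3), $w\in\mathcal B_h$, a contradiction. So $\mathcal W^i_k\subseteq\mathcal B_*$, and Proposition 4.5(a) gives equality. ∎

The hypothesis covers the repeatedly jointly strongly connected sequences of [2], because every edge of a composition of digraphs is a path in their union.

## VIII. Examples

We illustrate the results with two analytical examples.

**Example 8.1** *(Equal Subspaces With Different Dynamics):* Let $T(x)=x$ for $x\ge0$ and $T(x)=2x$ for $x<0$, with $D(x)=x$. Two agents that hear each other hold the snapshots $(1,1)$ and $(-1,-2)$. Then $\mathcal V_1=\mathcal V_2=\mathbb R$, and P-SSD, run without a signature, never prunes. However, $\mathcal B_1$ consists of the constant sequences and $\mathcal B_2$ of the multiples of $2^t$. For every $\theta$, SP-SSD returns the correct answer $\{0\}$ after one round. □

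**Example 8.2** *(Monomial Dictionaries With Simple Eigenvalues):* Consider the system of [2, Example 7.1],
$$x_1^+=1.2x_1,\qquad x_2^+=\sqrt[3]{0.8x_2^3+8x_1^2+0.1},$$
and the dictionary of monomials of degree at most $q$. With $\phi=2x_2^3-25x_1^2-1$, the functions $x_1^a\phi^b$, $a+3b\le q$, are eigenfunctions. Their eigenvalues $1.2^a0.8^b=2^{a+2b}3^a5^{-a-b}$ are pairwise distinct.

Suppose each agent has enough data for its local SSD subspace to be exactly their span, as reported in [2] for $q=4$. Then $\mu=1$, and $r/N_d\to1/3$ as $q\to\infty$. With $\mu_0=1$, each agent in SP-SSD sends a single message of at most $2r+3=O(N_d)$ scalars. In P-SSD it sends a matrix with $N_dr$ entries in every iteration, which is quadratic in $N_d$. For $q=4$, where $N_d=15$ and $r=7$, the two counts are $17$ and $105$. □

## IX. Conclusions

Under local full column rank and in exact arithmetic, a fixed strongly connected network can compute the SSD subspace and the dynamics on it without common snapshots. One shared random number reduces the total communication to $O(\mu r)$ scalars per agent. For admissible algorithms, this bound and its deterministic counterpart $O(N_dr)$ are worst-case optimal in the sense of Section VI. Open questions include the design of numerically stable sketches and encodings, and whether similar savings are possible for approximately invariant subspaces.

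## Appendix: Results Used From the Literature

**Theorem A.1** *(Maximality of the SSD Output [1, Theorem 5.1]):* Let $A,B\in\mathbb R^{N\times N_d}$ have full column rank, and let $\mathcal R(\cdot)$ denote the range. The output $C$ of SSD on $(A,B)$ satisfies $\mathcal R(AC)=\mathcal R(BC)$. Every matrix $E$ with $\mathcal R(AE)=\mathcal R(BE)$ satisfies $\mathcal R(E)\subseteq\mathcal R(C)$.

In particular, the subspace $\mathcal V_S$ of Section III is the range of the SSD output on $(A_S,B_S)$.

**Theorem A.2** *(Semialgebraic Sets and Maps [20, Chapter 2]):*

(a) Compositions of semialgebraic maps are semialgebraic, as are images and preimages of semialgebraic sets under such maps.

(b) A semialgebraic map does not increase dimension, and an injective one preserves it.

(c) A semialgebraic subset of $\mathbb R^P$ either has nonempty interior, or has dimension less than $P$ and Lebesgue measure zero.

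(d) A semialgebraic function on an open set is $C^1$ on a dense open subset.
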